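# Robustness of Mann Type Algorithm with Uncorrelated Errors: A Sharp Condition in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large uncorrelated errors may be if Mann's algorithm $x_n=(1-\alpha_n)x_{n-1}+\alpha_n(Tx_{n-1}+e_n)$ is to converge for every nonexpansive self-mapping $T$, with a fixed point, of an infinite-dimensional Hilbert space. Let $\{\alpha_n\}\subset(0,1)$ and $\{\sigma_n\}\subset(0,\infty)$ be nonincreasing, with $\sum\alpha_n=\infty$. It is shown that almost sure weak convergence holds for all such $T$ and all uncorrelated errors with $\mathbb E\|e_n\|^2\le\sigma_n^2$ if and only if $\sum\alpha_n^{5/3}\sigma_n^{4/3}<\infty$. When this series diverges, the iterates can be almost surely unbounded even for symmetric, $r$-wise independent errors of norm $\sigma_n$, with $r$ as large as desired. For errors of bounded variance and steps $(n+1)^{-a}$, the critical exponent is therefore $3/5$, instead of the value $1/2$ known for i.i.d. errors. The condition remains sufficient with a summably weighted perturbed mapping of linear growth, with a projection after each step, and for resolvents whose parameters are bounded away from zero.

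## 1. Introduction

Let $H$ be a real Hilbert space and $T:H\to H$ a nonexpansive mapping whose fixed point set $\operatorname{Fix}(T)$ is nonempty. If the values of $T$ are computed with errors $e_n$, the algorithm of Mann [1] takes the form
$$x_n=(1-\alpha_n)x_{n-1}+\alpha_n(Tx_{n-1}+e_n),\quad n\ge1. \tag{1.1}$$
Without errors, it converges weakly to a fixed point whenever $\sum\alpha_n(1-\alpha_n)=\infty$; see Reich [2]. The robustness problem asks which errors leave this conclusion intact.

Combettes [3] showed that the parallel projection method tolerates errors with $\sum\alpha_n\|e_n\|<\infty$. Kim and Xu [4] proved the same for nonexpansive mappings in a class of uniformly convex spaces. Ceng, Liou, and Yao [5] then added a perturbed mapping $F$. After a change of notation, their algorithm is
$$x_n=(1-\alpha_n)x_{n-1}+\alpha_n(Tx_{n-1}+e_n)-\mu_nF(x_{n-1}),\quad n\ge1. \tag{1.2}$$

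**Theorem 1.1** (see [5, Theorem 3.3]). *Let $X$ be a uniformly convex Banach space which has Opial's property or whose dual has the Kadec–Klee property. Let $T:X\to X$ be nonexpansive with a fixed point, and let $F:X\to X$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta+\lambda\ge1$. Suppose that $\alpha_n\in[0,1]$, $0\le\mu_n\le1-\alpha_n$, and*
$$\sum\alpha_n(1-\alpha_n)=\infty,\qquad\sum\alpha_n\|e_n\|<\infty,\qquad\sum\mu_n<\infty .$$
*Then (1.2) converges weakly to a fixed point of $T$.*

Rates for such inexact iterations are given in [6]. Absolute summability takes no account of cancellation between the errors, and much larger errors are harmless when they are independent. The following is a special case of a theorem of Cortild, Cartis, and Peypouquet [7]; see also [8].

**Theorem 1.2** (see [7, Theorem 2.13]). *Let $H$ be separable and let the errors be i.i.d., centered, and square integrable. If $\{\alpha_n\}\subset(0,1)$, $\sum\alpha_n=\infty$, and $\sum\alpha_n^2<\infty$, then (1.1) almost surely converges weakly to a fixed point of $T$.*

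For $\alpha_n=(n+1)^{-a}$ this covers $1/2<a\le1$. Bravo and Cominetti [9] obtained the range $2/3<a\le1$ for martingale differences of bounded variance in arbitrary finite-dimensional normed spaces. Markovian errors are treated in [10], and linear combinations of independent errors, for gradient descent, in [11].

These results rest on a martingale or Markov structure. In this paper we assume only that the errors are *uncorrelated*, in the sense that
$$\mathbb E\langle e_m,e_n\rangle=0\quad(m\ne n),\qquad\mathbb E\|e_n\|^2\le\sigma_n^2. \tag{1.3}$$
Our standing assumption on the parameters is that
$$\{\alpha_n\}\subset(0,1)\text{ and }\{\sigma_n\}\subset(0,\infty)\text{ are nonincreasing},\qquad\sum\alpha_n=\infty. \tag{1.4}$$

For $T=I$, the Rademacher–Menshov theorem [12] gives convergence as soon as $\sum\alpha_n^2\sigma_n^2\log^2n<\infty$. One might therefore expect the loss of independence to cost only a logarithm. We show that it costs a power, and that the exact condition is
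$$\sum_{n=1}^\infty\alpha_n^{5/3}\sigma_n^{4/3}<\infty. \tag{1.5}$$
Under (1.4), we prove the following.

(i) If (1.3) and (1.5) hold, then (1.1) converges weakly outside a single null set which serves for all $T$. So does (1.2), if $F$ has linear growth and $\sum\mu_n<\infty$ (Theorem 3.3).

(ii) If (1.5) fails and $H$ is infinite-dimensional, then for every $r\ge2$ there are a nonrandom nonexpansive $T$ with $T0=0$ and symmetric, $r$-wise independent errors of norm $\sigma_n$ for which (1.1) is almost surely unbounded. The errors are identically distributed if $\sigma_n$ is constant (Theorem 4.4).

(iii) Condition (1.5) also suffices for the projected algorithm and for the relaxed proximal point algorithm with resolvent parameters bounded away from zero. In infinite dimension it is sharp for both (Section 5).

Thus Theorem 1.2 becomes false for $1/2<a\le3/5$ if independence is weakened to $r$-wise independence, however large $r$ is. For constant steps, the exact condition on uncorrelated errors is $\sum\sigma_n^{4/3}<\infty$. Unlike Theorem 1.1, our results concern Hilbert spaces and monotone parameters only. We do not claim that (1.5) is necessary in finite dimension.

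Several ingredients come from earlier work. The dyadic decomposition is that of Rademacher and Menshov. Identity (2.2) is familiar from Young integration [13], and Lemma 2.4 is a discrete estimate in the spirit of Savaré's Besov estimates for evolution inequalities [14]. Building an orbit first and extending the mapping afterwards is the method of Genel and Lindenstrauss [15]. Bauschke and Tung [16] used translates of a bump function for this purpose, in the error-free setting. Polynomials over finite fields as a source of $r$-wise independence are due to Joffe [17].

We write $\rightharpoonup$ for weak convergence, and $f(Q)=\sum_{n\in Q}f_n$ for a sequence $\{f_n\}$ and a finite set $Q$ of indices.

## 2. Preliminaries

Random vectors are assumed strongly measurable. A random vector $e$ is *symmetric* if $e$ and $-e$ have the same distribution. A sequence is *$r$-wise independent* if any $r$ of its terms are independent. A mapping $F$ has *linear growth* if $\|F(x)\|\le L(1+\|x\|)$ for some $L$. This includes the mappings in Theorem 1.1, which are Lipschitz [5, Proposition 2.2].

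Let $C\subset H$ be nonempty, closed, and convex, with metric projection $P_C$. Let $x_n=P_C(x_{n-1}+f_n)$ and $h_n=x_n-x_{n-1}$. The variational characterization of $P_C$ says that $\langle h_n,x_n-z\rangle\le\langle f_n,x_n-z\rangle$ for $z\in C$. Equivalently,
$$\|x_n-z\|^2+\|h_n\|^2\le\|x_{n-1}-z\|^2+2\langle f_n,x_n-z\rangle,\quad z\in C. \tag{2.1}$$

The next two statements are standard.

**Proposition 2.1.**

(i) *(Demiclosedness and Opial's lemma; see [18].) Let $T:C\to C$ be nonexpansive with a fixed point, and let $\{x_n\}\subset C$. If $x_n-Tx_n\to0$ and $\lim\|x_n-p\|$ exists for every $p\in\operatorname{Fix}(T)$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

(ii) *(Kirszbraun–Valentine [19].) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2** (see [18]). *Let nonnegative numbers satisfy $a_{i+1}+d_i\le(1+\epsilon_i)a_i+\epsilon_i'$ for all large $i$, where $\sum(\epsilon_i+\epsilon_i')<\infty$. Then $\{a_i\}$ converges and $\sum d_i<\infty$.*

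The perturbed mapping will be handled by a known stability principle (compare [20]). We include the proof.

**Lemma 2.3.** *Let $\Phi_n:C\to C$ be nonexpansive and let $Z\subset C$ be closed. Suppose that, for infinitely many $s$, every sequence $\{\Phi_n\cdots\Phi_{s+1}x\}_{n>s}$ with $x\in C$ converges weakly to a point of $Z$. If $\{x_n\}\subset C$ satisfies*
$$\|x_n-\Phi_nx_{n-1}\|\le\epsilon_n(1+\|x_{n-1}\|),\qquad\sum\epsilon_n<\infty,$$
*then $\{x_n\}$ converges weakly to a point of $Z$.*

*Proof.* For each such $s$, let $x_n^s=\Phi_n\cdots\Phi_{s+1}x_s\rightharpoonup p_s\in Z$. The numbers $d_n=\|x_n-x_n^s\|$ satisfy
$$d_n\le(1+\epsilon_n)d_{n-1}+\epsilon_n\bigl(1+\sup_m\|x_m^s\|\bigr),$$
so $\{x_n\}$ is bounded by Lemma 2.2. Consequently
$$\sup_{n>s}\|x_n-x_n^s\|\le\delta_s:=\sum_{n>s}\epsilon_n(1+\|x_{n-1}\|)\to0\quad(s\to\infty).$$
It follows that $\|p_s-p_{s'}\|\le\delta_s+\delta_{s'}$, so $p_s\to p\in Z$. Every weak cluster point of $\{x_n\}$ lies within $\delta_s$ of $p_s$ for all these $s$, and therefore equals $p$. □

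Let $I_i=\{2^i,\dots,2^{i+1}-1\}$. For $0\le l\le i$, let $\mathcal D_{i,l}$ be the partition of $I_i$ into consecutive intervals of length $2^l$, and put
$$V_{i,l}(f)=\Bigl(\sum_{Q\in\mathcal D_{i,l}}\|f(Q)\|^2\Bigr)^{1/2}.$$
Given a sequence $\{x_n\}$ with increments $h_n=x_n-x_{n-1}$ and an interval $Q$, write
$$x_Q=x_{\min Q-1},\qquad\Lambda_f(Q)=\sum_{n\in Q}\langle f_n,x_n-x_Q\rangle .$$
If $Q'$ and $Q''$ are the left and right halves of $Q$, then
$$\Lambda_f(Q)=\Lambda_f(Q')+\Lambda_f(Q'')+\langle f(Q''),h(Q')\rangle. \tag{2.2}$$

**Lemma 2.4.** *Let $x_{2^i-1}\in C$ and $x_n=P_C(x_{n-1}+f_n)$ for $n\in I_i$. Then*
$$V_{i,l}(h)\le3\sum_{k=0}^lV_{i,k}(f),\quad0\le l\le i.$$

*Proof.* Summing (2.1) over an interval $Q$ with $z=x_Q$ gives
$$\|h(Q)\|^2\le2\Lambda_f(Q). \tag{2.3}$$
Hence $\lambda_l:=\bigl(2\sum_{Q\in\mathcal D_{i,l}}\Lambda_f(Q)\bigr)^{1/2}$ satisfies $V_{i,l}(h)\le\lambda_l$. The Cauchy–Schwarz inequality and (2.2) yield
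$$\lambda_0^2\le2V_{i,0}(f)\lambda_0,\qquad\lambda_{l+1}^2\le\lambda_l^2+2V_{i,l}(f)\lambda_l .$$
Thus $\lambda_0\le2V_{i,0}(f)$ and $\lambda_{l+1}\le\lambda_l+V_{i,l}(f)$, which proves the lemma. □

## 3. Robustness of Mann Type Algorithm with Uncorrelated Errors

We first isolate a deterministic property of the errors. Call a sequence $\{u_n\}\subset H$ *admissible* if there are integers $0\le J_i\le i$ for which the numbers
$$A_i=\sum_{Q\in\mathcal D_{i,J_i}}\|u(Q)\|+\sum_{l=0}^{J_i}V_{i,l}(u),\qquad B_i=\alpha_{2^i}^{1/2}\sum_{l=0}^{J_i}2^{l/2}V_{i,l}(u)$$
satisfy $\sum A_i<\infty$ and $\sum B_i^2<\infty$. Condition (1.5) comes from balancing these two requirements.

**Lemma 3.1.** *Under (1.3)–(1.5), the sequence $u_n=\alpha_ne_n$ is almost surely admissible.*

*Proof.* Admissibility is preserved under multiplication by a constant, so we may assume that $\sigma_1\le1$. Put
$$\bar\alpha_i=\alpha_{2^i},\qquad\bar\sigma_i=\sigma_{2^i},\qquad\tau_i=2^i\bar\alpha_i^{5/3}\bar\sigma_i^{4/3},\qquad s_i=2^{i/2}\bar\alpha_i\bar\sigma_i .$$
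By Cauchy condensation, $\sum\tau_i<\infty$. Since $(\bar\alpha_i\bar\sigma_i)^{5/3}\le2^{-i}\tau_i$, we also have $s_i=O(2^{-i/10})$. By (1.3),
$$\mathbb E\|u(Q)\|^2\le2^l\bar\alpha_i^2\bar\sigma_i^2\quad(Q\in\mathcal D_{i,l}),\qquad\mathbb EV_{i,l}(u)^2\le s_i^2 .$$
Let $P_i=\bar\alpha_i^{-4/3}\bar\sigma_i^{-2/3}\ge1$ and $J_i=\min\{i,\lfloor\log_2P_i\rfloor\}$. Either $J_i=i$ or $2^{J_i}>P_i/2$. Hence
$$\mathbb EA_i\le2^{i-J_i/2}\bar\alpha_i\bar\sigma_i+(i+1)s_i\le\sqrt2\,\tau_i+(i+2)s_i .$$
By Minkowski's inequality, $\mathbb EB_i^2\le12\bar\alpha_iP_is_i^2=12\tau_i$. Both bounds are summable. □

The next proposition allows a constraint set and varying mappings, so that it also serves in Section 5.

**Proposition 3.2.** *Let $\{\alpha_n\}$ be as in (1.4) and let $\{u_n\}$ be admissible. Let $T,T_n:C\to C$ be nonexpansive, with*
$$\emptyset\ne\operatorname{Fix}(T)\subset\operatorname{Fix}(T_n),\qquad\|x-Tx\|\le2\|x-T_nx\|\quad(x\in C).$$
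*Let $F:C\to H$ have linear growth, and let $\mu_n\ge0$ be summable. Then, for every $x_0\in C$, the sequence*
$$x_n=P_C\bigl[(1-\alpha_n)x_{n-1}+\alpha_nT_nx_{n-1}+u_n-\mu_nF(x_{n-1})\bigr]$$
*converges weakly to a fixed point of $T$.*

*Proof.* By Lemma 2.3, it is enough to treat the case $\mu_n=0$, with the iteration started from any point of $C$ at any index $2^{i_0}-1$. Put
$$g_n=x_{n-1}-T_nx_{n-1},\qquad f_n=u_n-\alpha_ng_n,\qquad\kappa=1-\alpha_1>0,$$
so that $x_n=P_C(x_{n-1}+f_n)$.

Fix $p\in\operatorname{Fix}(T)$. Nonexpansiveness gives $2\langle g_n,x_{n-1}-p\rangle\ge\|g_n\|^2$. Also, $-2\alpha_n\langle g_n,h_n\rangle-\|h_n\|^2\le\alpha_n^2\|g_n\|^2$. Thus (2.1) implies
$$\|x_n-p\|^2+\kappa\alpha_n\|g_n\|^2\le\|x_{n-1}-p\|^2+2\langle u_n,x_n-p\rangle. \tag{3.1}$$

For $i\ge i_0$ set
$$D_i=\sum_{n\in I_i}\alpha_n\|g_n\|^2,\qquad\rho_i=\|x_{2^i-1}-p\|,\qquad\rho_i^*=\max_{2^i-1\le n<2^{i+1}}\|x_n-p\| .$$
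By the Cauchy–Schwarz inequality, $V_{i,l}(\{\alpha_ng_n\})^2\le2^l\alpha_{2^i}D_i$. Lemma 2.4 therefore gives
$$V_{i,l}(h)\le3A_i+11(2^l\alpha_{2^i}D_i)^{1/2},\quad l\le J_i. \tag{3.2}$$

Let $I'$ be an initial segment of $I_i$. It is a disjoint union of members of $\mathcal D_{i,J_i}$ and at most one member of each $\mathcal D_{i,l}$ with $l<J_i$. For these intervals $Q$ we have $\sum_Q\|u(Q)\|\le A_i$. In particular $\|u(I')\|\le A_i$, so $\sum u_n$ converges. Expanding each $\Lambda_u(Q)$ by (2.2) down to singletons, and using (3.2), we get
$$\sum_Q|\Lambda_u(Q)|\le2\sum_{l=0}^{J_i}V_{i,l}(u)V_{i,l}(h)\le6A_i^2+22B_i\sqrt{D_i}.$$
Since $\sum_{n\in Q}\langle u_n,x_n-p\rangle=\langle u(Q),x_Q-p\rangle+\Lambda_u(Q)$, it follows that
$$\Bigl|\sum_{n\in I'}\langle u_n,x_n-p\rangle\Bigr|\le\Xi_i:=A_i\rho_i^*+6A_i^2+22B_i\sqrt{D_i}. \tag{3.3}$$

Put $w_i=(\rho_i^2+2\Xi_i)^{1/2}$. By (3.1) and (3.3), $\rho_i^*\le w_i$ and $\rho_{i+1}^2+\kappa D_i\le w_i^2$. Hence
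$$w_i^2\le\rho_i^2+12A_i^2+(2A_i+44\kappa^{-1/2}B_i)w_i .$$
As $A_i,B_i\to0$, this shows that $\rho_i^*\le w_i\le\rho_i+1$ for large $i$. For such $i$, Young's inequality gives
$$\rho_{i+1}^2+\tfrac\kappa2D_i\le(1+A_i)\rho_i^2+3A_i+12A_i^2+968\kappa^{-1}B_i^2 .$$
By Lemma 2.2, $\{x_n\}$ is bounded and $\sum\alpha_n\|g_n\|^2<\infty$. Consequently $\sum\Xi_i<\infty$, and by (3.3) the series $\sum\langle u_n,x_n-p\rangle$ converges. Now (3.1) shows that $\lim\|x_n-p\|$ exists.

It remains to prove that $x_n-Tx_n\to0$. We use (2.3), the boundedness of $\{x_n\}$ and $\{g_n\}$, and the convergence of $\sum u_n$ and $\sum\langle u_n,x_n-p\rangle$. They provide a constant $L$ and numbers $\epsilon_m\to0$ such that
$$\|x_n-x_m\|^2\le\epsilon_m+L\sum_{m<j\le n}\alpha_j,\quad n\ge m.$$
Fix $\theta>0$. Given $m$, let $n$ be the least index with $\sum_{m<j\le n}\alpha_j\ge\theta$. Some $j\in(m,n]$ satisfies $\|g_j\|^2\le\theta^{-1}\sum_{k>m}\alpha_k\|g_k\|^2$, and
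$$\|x_m-Tx_m\|\le\|x_{j-1}-Tx_{j-1}\|+2\|x_{j-1}-x_m\|\le2\|g_j\|+2(\epsilon_m+L\theta)^{1/2}.$$
Let $m\to\infty$ and then $\theta\to0$. Proposition 2.1(i) completes the proof. □

We arrive at the main result of this section.

**Theorem 3.3.** *Let $H$ be a real Hilbert space and assume (1.3)–(1.5). There is an event of probability one on which the following holds. For every nonexpansive $T:H\to H$ with a fixed point, every $F:H\to H$ of linear growth, every summable sequence $\mu_n\ge0$, and every $x_0\in H$, the sequence (1.2) converges weakly to a fixed point of $T$.*

*Proof.* On the event given by Lemma 3.1, apply Proposition 3.2 with $C=H$ and $T_n=T$. □

*Remark 3.4.* Assumption (1.3) was used only through the bound $\mathbb E\|\sum_{n\in Q}\alpha_ne_n\|^2\le\sum_{n\in Q}\alpha_n^2\sigma_n^2$ for intervals $Q$, and a constant factor in this bound is harmless. The theorem therefore also holds when $|\mathbb E\langle e_m,e_n\rangle|\le\sigma_m\sigma_n\gamma_{|m-n|}$ with $\sum\gamma_k<\infty$.

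## 4. The Case Where the Series Diverges

Until the end of the proof of Theorem 4.4, we assume that (1.4) holds and that $\sum\alpha_n^{5/3}\sigma_n^{4/3}=\infty$.

We first build one deterministic orbit driven by mutually orthogonal errors. The mapping moves a bump function towards the directions of the coming errors, and these errors make the bump grow. We then place many copies of this orbit in one space, overlapping so little that a single nonexpansive mapping serves them all.

**Lemma 4.1.** *Let $\{\beta_n\}\subset(0,1]$ be nonincreasing with $\sum\alpha_n\beta_n^2=\infty$, and let $n_0\ge1$. There are integers $n_0<n_1<n_2<\cdots$ such that $v_k=\beta_{n_k}$ and $L_k=\sum_{n_{k-1}<n\le n_k}\alpha_n$ satisfy*
$$1\le v_kL_k\le2\quad(k\ge1),\qquad\sum v_k=\infty .$$

*Proof.* Given $n_{k-1}$, put $\tau_n=\sum_{n_{k-1}<j\le n}\alpha_j$. Let $n_k$ be the least $n>n_{k-1}$ with $\beta_n\tau_n\ge1$, or $\infty$ if there is none. For $n_{k-1}<n\le n_k$ we have $\beta_n\tau_n\le\beta_{n-1}\tau_{n-1}+\beta_n\alpha_n<2$. Therefore
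$$\sum_{n_{k-1}<n\le n_k}\alpha_n\beta_n^2\le\int_0^\infty\min\{v_{k-1},2/t\}^2\,dt=4v_{k-1}.$$
This shows both that $n_k$ is finite and that $\sum v_k=\infty$. □

Let $L^2=L^2(\mathbb R)$ and let $\eta_1,\dots,\eta_N$ be the standard basis of $\mathbb R^N$. For $x\in\mathbb R^N\oplus L^2$, write $x(j)=\langle x,\eta_j\rangle$.

**Proposition 4.2.** *For all $K\ge1$ and $M>0$ there are an integer $N$ and points $x_n,y_n\in\mathbb R^N\oplus L^2$, $0\le n\le N$, with $x_0=y_0=0$, which have the following properties. Here $G_n=x_n-y_n$ and $z_n=(x_n+y_n)/2$.*

(i) *$x_n=(1-\alpha_n)x_{n-1}+\alpha_n(y_{n-1}+\sigma_n\eta_n)$ for $1\le n\le N$, and $\|x_N\|\ge M$.*

(ii) *$\langle G_m-G_n,z_m-z_n\rangle\ge0$ for all $m,n$.*

(iii) *$K|G_m(j)|\,|z_n(j')|\le\langle G_m,z_m\rangle$ for all $m,n$ and all $j,j'$ with $\sigma_j=\sigma_{j'}$.*

*Proof.* The letter $c$ denotes positive absolute constants. We fix an absolute constant $c_0\ge1$, large enough for the two uses made of it below. None of the constants $c$ depends on $c_0$.

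Let $\phi$ be the positive multiple of $(1-t^2)_+^3$ which has norm one in $L^2$, and let $\psi(t)=e^{-|t|}$. Subscripts denote translates: $\phi_s(t)=\phi(t-s)$ and $\psi_s(t)=\psi(t-s)$. Both functions are nonnegative mixtures of indicators of centered intervals. Hence
$$\langle\phi_s,\phi_t\rangle\text{ and }\langle\phi_s,\psi_t\rangle\text{ are nonincreasing functions of }|s-t|. \tag{4.1}$$

*Step 1: the parameters.* Choose $n_0$ with $L_0:=\sum_{n\le n_0}\alpha_n\ge c_0K$, and put $w_0=1/\alpha_{n_0}$. The assertion is invariant under multiplying $M$ and all $\sigma_n$ by one constant, and $M$ is arbitrary. We may therefore assume that
$$\sigma_{n_0}^2\ge c_0n_0w_0^2 \tag{4.2}$$
and that $M\ge2$. Let $0<\delta\le1/M$ be small, depending on $K$ and $M$.

Apply Lemma 4.1 to $\beta_n=\delta(\alpha_n\sigma_n^2/\sigma_1^2)^{1/3}$. Let $E_0=\{1,\dots,n_0\}$ and $E_k=\{n_{k-1}+1,\dots,n_k\}$, and define $k(n)$ by $n\in E_{k(n)}$. For $k\ge1$ and $n\in E_k$, put $w_k=v_k^2$ and $\pi_n=\alpha_n/L_k$. The $\pi_n$ sum to one over $E_k$. Since $\sigma_1\ge1$,
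$$\pi_n\le\alpha_nv_k\le2\pi_n,\qquad v_k\le\delta,\qquad v_k^3\le\delta^3\alpha_n\sigma_n^2. \tag{4.3}$$

Start from $\ell_{n_0}=v_1$, $s_{n_0}=0$, $R_{n_0}=1$. For $n\in E_k$ with $k\ge1$, define
$$\ell_n=\ell_{n-1}-\pi_n(v_k-v_{k+1}),\qquad s_n=s_{n-1}+\alpha_n\ell_{n-1}+(\ell_{n-1}-\ell_n),\qquad R_n=R_{n-1}+\pi_nv_k .$$
Along $E_k$, the number $\ell_n$ decreases from $v_k$ to $v_{k+1}$. The definition of $s_n$ gives
$$0\le(s_n+\ell_n)-(s_m+\ell_m)\le s_n-s_m,\quad n_0\le m\le n. \tag{4.4}$$
Since $\sum v_k=\infty$, there is a first index $N$ with $R_N\ge M$. Then $R_n\le2M$ for $n_0\le n\le N$.

Put $S_0=0$ and $S_k=s_{n_{k-1}}$ for $k\ge1$. For $n\in E_k$ with $k\ge1$, we have $\ell_{n-1}\ge v_k\sum_{j\in E_k,\,j\ge n}\pi_j$. Hence $\sum_{n\in E_k}\alpha_n\ell_{n-1}\ge v_kL_k/2$. It follows that
$$\tfrac12\le S_{k+1}-S_k\le3\quad(k\ge1),\qquad\sum_{k\ge1}\psi_{S_k}\le6\ \text{ on }\mathbb R. \tag{4.5}$$

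*Step 2: a model in $L^2$.* From now on, the indices $m,n,j,j'$ are at most $N$. Set $X_n=Y_n=0$ for $n<n_0$, and
$$X_n=R_n\phi_{s_n},\qquad Y_n=R_n\phi_{s_n+\ell_n},\quad n\ge n_0 .$$
Then $\|X_n\|=\|Y_n\|$. By (4.1) and (4.4),
$$\|Y_m-Y_n\|\le\|X_m-X_n\|\quad\text{for all }m,n. \tag{4.6}$$

Put $t_n=-1$ for $n\in E_0$ and $t_n=s_n+\ell_n/2$ for $n>n_0$. Define
$$g_n=X_n-Y_n,\qquad a_n=X_n-X_{n-1}+\alpha_ng_{n-1},\qquad b_n=a_n+\alpha_nw_{k(n)}\psi_{t_n}.$$
The midpoints $s_n+\ell_n/2$ are positive and nondecreasing. Hence (4.1) gives
$$\langle g_n,\psi_{t_j}\rangle\ge0\quad(j\le n),\qquad\langle g_n,\psi_{t_j}\rangle\le0\quad(j>n). \tag{4.7}$$

We have $a_n=0$ for $n<n_0$, and $a_{n_0}=\phi$. For $n\in E_k$ with $k\ge1$, abbreviate $s=s_{n-1}$, $\ell=\ell_{n-1}$, $\alpha=\alpha_n$. Then
$$a_n=(R_n-R_{n-1})\phi_{s_n}+R_{n-1}(\phi_{s_n}-\phi_{s+\alpha\ell})+R_{n-1}\bigl(\phi_{s+\alpha\ell}-(1-\alpha)\phi_s-\alpha\phi_{s+\ell}\bigr).$$
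Both $R_n-R_{n-1}$ and $s_n-s-\alpha\ell$ lie in $[0,\alpha_nv_k^2]$. The last bracket is bounded pointwise by $\alpha\ell^2\|\phi''\|_\infty/2$. All terms are supported in $[S_k-1,S_k+5]$. We obtain the pointwise bounds
$$|a_n|+|b_n|\le\begin{cases}c\,\alpha_nw_0\,\psi_{S_0},&n\in E_0,\\ cM\alpha_nv_k^2\,\psi_{S_k},&n\in E_k,\ k\ge1.\end{cases} \tag{4.8}$$

*Step 3: making the errors orthogonal.* Define a linear operator $B:\mathbb R^N\to L^2$ by $B\eta_n=b_n/(\alpha_n\sigma_n)$. We claim that $\|B\|\le1$.

By (4.2) and (4.8), $\sum_{n\le n_0}\|B\eta_n\|^2\le c/c_0\le1/4$. For $n\in E_k$ with $k\ge1$, (4.3) gives $v_k^2/\sigma_n\le\delta\sqrt{2\pi_n}$. Hence, for real $\lambda_n$, we have pointwise
$$\Bigl|\sum_{n>n_0}\lambda_nB\eta_n\Bigr|^2\le cM^2\delta^2\Bigl(\sum_{n>n_0}\pi_n\psi_{S_{k(n)}}\Bigr)\Bigl(\sum_{n>n_0}\lambda_n^2\psi_{S_{k(n)}}\Bigr).$$
The first sum on the right is at most $6$, by (4.5). Integration shows that $B$ has norm at most $cM\delta$ on the span of $\{\eta_n:n>n_0\}$. This is at most $1/2$ for small $\delta$, and the claim follows.

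The formula $Wg=(B^*g,(I-BB^*)^{1/2}g)$ now defines a linear isometry $W:L^2\to\mathbb R^N\oplus L^2$ with $W^*\eta_n=B\eta_n$. Set
$$G_n=Wg_n,\qquad x_n=\sum_{j\le n}\alpha_j(\sigma_j\eta_j-G_{j-1}),\qquad y_n=x_n-G_n .$$
The recursion in (i) holds by construction. Moreover,
$$W^*x_n=\sum_{j\le n}(b_j-\alpha_jg_{j-1})=X_n+\Psi_n,\qquad\Psi_n:=\sum_{j\le n}\alpha_jw_{k(j)}\psi_{t_j}.$$
The functions $X_N$ and $\Psi_N$ are nonnegative, so $\|x_N\|\ge\|X_N\|\ge M$. This proves (i).

Since $W^*z_n=(X_n+Y_n)/2+\Psi_n$, for $m<n$ we have
$$\langle G_n-G_m,z_n-z_m\rangle=\tfrac12\bigl(\|X_n-X_m\|^2-\|Y_n-Y_m\|^2\bigr)+\langle g_n-g_m,\Psi_n-\Psi_m\rangle .$$
Both terms are nonnegative, by (4.6) and (4.7). This proves (ii).

*Step 4: the coordinates of $G_m$.* For $m<n_0$ we have $G_m=0$, and (iii) is trivial. Let $m\ge n_0$ and put
$$\Delta=\langle G_m,z_m\rangle=\sum_{j\le m}\alpha_jw_{k(j)}\langle g_m,\psi_{t_j}\rangle,\qquad\rho_k=R_m\ell_me^{-|s_m-S_k|}.$$
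Every term of $\Delta$ is nonnegative by (4.7). For $t\le s_m-1$,
$$\langle g_m,\psi_t\rangle=R_m(1-e^{-\ell_m})e^{t-s_m}\int\phi(u)e^{-u}\,du\ge c^{-1}R_m\ell_me^{t-s_m}.$$
Keeping only the terms with $j\in E_0$, we find that
$$L_0w_0\rho_0\le c\Delta. \tag{4.9}$$

If $1\le i\le k(m)-4$ and $j\in E_i$, then $S_i\le t_j\le S_{i+1}+\frac12\le s_m-1$ by (4.5). Keeping only these terms, and using $L_iw_i\ge v_i$, we get $v_i\rho_i\le c\Delta$.

Now let $k\ge1$ be arbitrary, and take $i=\max\{0,\min\{k,k(m)\}-4\}$. By (4.5), $|s_m-S_i|\le|s_m-S_k|+15$, so $\rho_k\le c\rho_i$. Furthermore, $v_k\le v_i$ if $i\ge1$, and $v_k\le1\le L_0w_0$ if $i=0$. In either case,
$$v_k\rho_k\le c\Delta,\quad k\ge1. \tag{4.10}$$

The function $g_m$ is bounded by $cR_m\ell_m$ and is supported in $[s_m-1,s_m+2]$. Hence $\int|g_m|\psi_{S_k}\le c\rho_k$. Since $G_m(j)=\langle g_m,b_j\rangle/(\alpha_j\sigma_j)$, estimates (4.8)–(4.10) give
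$$|G_m(j)|\le\begin{cases}c\Delta/(L_0\sigma_j),&j\in E_0,\\ cMv_k\Delta/\sigma_j,&j\in E_k,\ k\ge1.\end{cases} \tag{4.11}$$

*Step 5: the coordinates of $z_n$.* By the definition of $a_j$,
$$z_n=\sum_{j\le n}\alpha_j\sigma_j\eta_j+WZ_n,\qquad Z_n:=\tfrac12(X_n+Y_n)-\sum_{j\le n}a_j .$$
By (4.5) and (4.8), $\sum_j|a_j|\le\phi+cM\delta\le c$. For $n\ge n_0$ we have $R_n\le1+k(n)\le2+2s_n$, and $X_n,Y_n$ vanish to the left of $s_n-1$. Consequently
$$|Z_n(t)|\le c\min\{M,1+|t|\}.$$

Write $\sigma=\sigma_{j'}$. Then $|z_n(j')|\le\sigma+|\langle Z_n,b_{j'}\rangle|/(\alpha_{j'}\sigma)$. If $j'\in E_0$, the last term is at most $cw_0/\sigma\le c\sigma$, by (4.8) and (4.2). If $j'\in E_k$ with $k\ge1$, it is at most $cM^2v_k^2/\sigma\le c\sigma^{1/3}$, because $v_k\le\delta\sigma^{2/3}$ and $M\delta\le1$. In both cases,
$$|z_n(j')|\le c(\sigma+\sigma^{1/3}). \tag{4.12}$$

Finally, suppose that $\sigma_j=\sigma$ as well. If $j\in E_0$, then $\sigma\ge1$, and (4.11) and (4.12) give
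$$|G_m(j)|\,|z_n(j')|\le c\Delta/L_0\le\Delta/K$$
by the choice of $c_0$. If $j\in E_k$ with $k\ge1$, then (4.3) gives
$$|G_m(j)|\,|z_n(j')|\le cMv_k(1+\sigma^{-2/3})\Delta\le cM\delta\Delta\le\Delta/K$$
for small $\delta$. This proves (iii). □

Next we construct $r$-wise independent directions, most of whose realizations have few coordinate axes in common. Let $\Sigma_d$ consist of the standard basis vectors of $\mathbb R^d$ and their negatives.

**Lemma 4.3.** *For all integers $r\ge2$ and $N\ge1$ there are an integer $d$, a finite probability space $\Omega$, an event $\Omega_0$ of probability at least $1/2$, and random vectors $\zeta_1,\dots,\zeta_N:\Omega\to\Sigma_d$ such that:*

(i) *the $\zeta_j$ are $r$-wise independent and uniformly distributed on $\Sigma_d$;*

(ii) *for $\omega\in\Omega_0$, the vectors $\zeta_1(\omega),\dots,\zeta_N(\omega)$ are orthonormal;*

(iii) *for distinct $\omega,\omega'\in\Omega_0$, at most $8r$ pairs $(j,j')$ satisfy $\langle\zeta_j(\omega),\zeta_{j'}(\omega')\rangle\ne0$.*

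*Proof.* Let $\mathbb F$ be a field of characteristic two with $2d>(2N^2)^{2r+1}$ elements. Identify $\mathbb F$ with $\Sigma_d$ so that $a$ and $a+1$ are always opposite vectors. Choose distinct nonzero $\theta_1,\dots,\theta_N\in\mathbb F$. Let $\Omega$ be the space of polynomials over $\mathbb F$ of degree at most $r$ with zero constant term, with the uniform probability. Set
$$\zeta_j(\omega)=\omega(\theta_j)+\gamma_j,$$
where $\gamma\in\mathbb F^N$ will be chosen below.

Polynomial interpolation gives (i). Let $\Omega_0$ be the event that the $\zeta_j$ are orthonormal. By pairwise independence, its complement has probability at most $\binom N2/d\le1/2$.

A pair $(j,j')$ is counted in (iii) exactly when
$$\omega(\theta_j)-\omega'(\theta_{j'})+\gamma_j-\gamma_{j'}\in\{0,1\}. \tag{4.13}$$
Since $\omega-\omega'$ is nonconstant, at most $2r$ such pairs have $j=j'$.

Consider any list of $2r+1$ pairs $(j_i,j_i')$ whose $4r+2$ entries are distinct. The linear forms $(\omega,\omega')\mapsto\omega(\theta_{j_i})-\omega'(\theta_{j_i'})$ are defined on a space of dimension $2r$. Fix a nontrivial linear relation among them, with coefficients $\lambda_i$. If some $(\omega,\omega')$ satisfies (4.13) for every pair in the list, then
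$$\sum_i\lambda_i(\gamma_{j_i}-\gamma_{j_i'})=\sum_i\lambda_i\epsilon_i\quad\text{for some }\epsilon_i\in\{0,1\}.$$
As the list and the $\epsilon_i$ vary, these equations define at most $(2N^2)^{2r+1}<|\mathbb F|$ proper affine hyperplanes of $\mathbb F^N$. We choose $\gamma$ outside all of them.

By (ii), an index occurs at most once as a first entry of a counted pair, and at most once as a second entry. Thus each counted pair with $j\ne j'$ shares an index with at most two others. Among $6r+1$ such pairs we could find $2r+1$ with distinct entries, contrary to the choice of $\gamma$. The total is therefore at most $2r+6r$. □

We can now prove the main result of this section.

**Theorem 4.4.** *Let $H$ be an infinite-dimensional real Hilbert space. Assume (1.4) and $\sum\alpha_n^{5/3}\sigma_n^{4/3}=\infty$, and let $x_0=0$.*

(i) *For every $r\ge2$ there are a nonrandom nonexpansive $T:H\to H$ with $T0=0$ and symmetric, $r$-wise independent errors with $\|e_n\|=\sigma_n$ such that the sequence (1.1) is almost surely unbounded.*

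(ii) *There are independent symmetric errors with $\|e_n\|=\sigma_n$ such that, for almost every outcome, (1.1) is unbounded for some nonexpansive $T$ with $T0=0$ which depends on that outcome.*

*In both cases $e_m$ and $e_n$ have the same distribution whenever $\sigma_m=\sigma_n$.*

*Proof.* (i) Fix $M>0$. Apply Proposition 4.2 with $K=8r$, and then Lemma 4.3. Let $\mathcal H$ be the orthogonal sum of one copy of $\mathbb R^d$ for each distinct value among $\sigma_1,\dots,\sigma_N$, and one copy of $L^2$ for each $\omega\in\Omega_0$.

For $j\le N$, let $\xi_j$ be $\zeta_j$ placed in the copy of $\mathbb R^d$ belonging to $\sigma_j$. For $j>N$, let the $\xi_j$ be independent copies of $\xi_N$, independent of $\xi_1,\dots,\xi_N$. These unit vectors are symmetric and $r$-wise independent, and the distribution of $\xi_j$ depends only on $\sigma_j$.

For $\omega\in\Omega_0$, let $U_\omega:\mathbb R^N\oplus L^2\to\mathcal H$ be the linear isometry which sends $\eta_j$ to $\xi_j(\omega)$ and $L^2$ onto the copy belonging to $\omega$. We claim that
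$$\|U_\omega y_m-U_{\omega'}y_n\|\le\|U_\omega x_m-U_{\omega'}x_n\| \tag{4.14}$$
for all $m,n\le N$ and $\omega,\omega'\in\Omega_0$. The square of the right side minus the square of the left side is twice
$$\langle U_\omega G_m-U_{\omega'}G_n,\;U_\omega z_m-U_{\omega'}z_n\rangle .$$
For $\omega=\omega'$, this is nonnegative by Proposition 4.2(ii). For $\omega\ne\omega'$, it equals
$$\bigl[\langle G_m,z_m\rangle-\langle U_\omega G_m,U_{\omega'}z_n\rangle\bigr]+\bigl[\langle G_n,z_n\rangle-\langle U_{\omega'}G_n,U_\omega z_m\rangle\bigr].$$
By Lemma 4.3(iii), $\langle U_\omega G_m,U_{\omega'}z_n\rangle$ is a sum of at most $8r$ terms $\pm G_m(j)z_n(j')$ with $\sigma_j=\sigma_{j'}$. The first bracket is therefore nonnegative by Proposition 4.2(iii), and the same argument applies to the second. This proves (4.14).

By (4.14), the assignment $U_\omega x_n\mapsto U_\omega y_n$ is well defined and nonexpansive, and it fixes $0$. Extend it to $\mathcal H$ by Proposition 2.1(ii). On $\Omega_0$, the Mann iterates of this mapping with errors $\sigma_n\xi_n$ are $U_\omega x_n$ for $n\le N$. Hence the $N$th iterate has norm at least $M$ with probability at least $1/2$.

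Carry out this construction independently for $M=2^b$, $b=1,2,\dots$, obtaining $\mathcal H_b$, $T_b$, and $\xi_n^{(b)}$. On $\bigoplus_b\mathcal H_b$ define
$$T\bigl((x^{(b)})_b\bigr)=\bigl(2^{-b/2}T_b(2^{b/2}x^{(b)})\bigr)_b,\qquad e_n=\sigma_n\bigl(2^{-b/2}\xi_n^{(b)}\bigr)_b .$$
Then $T$ is nonexpansive, $T0=0$, and the errors have the stated properties. With probability at least $1/2$, the $b$th component of some iterate has norm at least $2^{b/2}$. These events are independent, so almost surely infinitely many of them occur.

Finally, the space $\bigoplus_b\mathcal H_b$ is separable. Embed it isometrically in $H$, and precede $T$ by the orthogonal projection onto its image.

(ii) Replace the vectors of Lemma 4.3 by independent uniform vectors in $\Sigma_d$, with $d\ge N^2$. They are orthonormal with probability at least $1/2$. For such an outcome $\omega$, define $T_b$ from the single orbit $\{U_\omega x_n\}$, using only Proposition 4.2(ii). For the other outcomes put $T_b=0$. The direct sum argument is unchanged. □

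Symmetric, bounded, pairwise independent errors are uncorrelated. Theorems 3.3 and 4.4 thus combine into the following characterization.

**Corollary 4.5.** *Let $H$ be infinite-dimensional, assume (1.4), and fix $r\ge2$. The following are equivalent, where $T$ ranges over the nonexpansive self-mappings of $H$ with a fixed point and $x_0$ ranges over $H$.*

(a) *$\sum\alpha_n^{5/3}\sigma_n^{4/3}<\infty$.*

(b) *For all $T$, $x_0$, and errors satisfying (1.3), the sequence (1.1) almost surely converges weakly to a fixed point of $T$.*

(c) *For all $T$, $x_0$, and symmetric $r$-wise independent errors with $\|e_n\|=\sigma_n$, the sequence (1.1) is bounded with positive probability.*

*Remark 4.6.* Take $\sigma_n=1$ and $\alpha_n=(n+1)^{-a}$ with $1/2<a\le3/5$. Theorem 4.4(ii) shows that, in infinite dimension, the null set in Theorem 1.2 cannot in general be chosen independently of $T$. For $3/5<a\le1$ it can, by Theorem 3.3.

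In the range $1/2<a\le3/5$, the mapping constructed in Theorem 4.4(i) is necessarily nonlinear. Indeed, for linear nonexpansive $T$, centered pairwise independent errors and $x_0=0$ give $\mathbb E\|x_n\|^2\le\sum_j\alpha_j^2\sigma_j^2$. In our example the second moments are unbounded.

## 5. The Case of Subsets and of Monotone Operators

Following [4, 5], we finally consider mappings defined on a closed convex set $C$, and then resolvents. For the former, the algorithm is
$$x_n=P_C\bigl[(1-\alpha_n)x_{n-1}+\alpha_n(Tx_{n-1}+e_n)-\mu_nF(x_{n-1})\bigr],\quad x_0\in C. \tag{5.1}$$

**Theorem 5.1.** *Assume (1.3)–(1.5). Let $T:C\to C$ be nonexpansive with a fixed point, let $F:C\to H$ have linear growth, and let $\mu_n\ge0$ be summable. Then (5.1) almost surely converges weakly to a fixed point of $T$.*

*Proof.* Apply Lemma 3.1 and Proposition 3.2 with $T_n=T$. □

In infinite dimension, the case $C=H$ shows that (1.5) cannot be weakened here. The position of the projection matters. The other scheme in [4, 5] replaces $Tx_{n-1}+e_n$ by $P_C(Tx_{n-1}+e_n)$, and this can create a bias. For $C=[0,\infty)$, $T=0$, $\mu_n=0$, and independent random signs $e_n$, its iterates are bounded and $\mathbb Ex_n\to1/2$, although the only fixed point is $0$.

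Now let $A$ be a maximal monotone operator in $H$, with resolvents $J_c=(I+cA)^{-1}$. Consider
$$x_n=(1-\lambda_n)x_{n-1}+\lambda_n(J_{c_n}x_{n-1}+e_n)-\mu_nF(x_{n-1}). \tag{5.2}$$

**Theorem 5.2.** *Let $\{\lambda_n\}\subset(0,2)$ and $\{\sigma_n\}\subset(0,\infty)$ be nonincreasing, with $\sum\lambda_n=\infty$.*

(i) *Suppose that $\sum\lambda_n^{5/3}\sigma_n^{4/3}<\infty$ and that (1.3) holds. Let $A^{-1}(0)\ne\emptyset$ and $c_*:=\inf c_n>0$. Let $F:H\to H$ have linear growth, and let $\mu_n\ge0$ be summable. Then (5.2) almost surely converges weakly to a zero of $A$.*

(ii) *Suppose that the series diverges, that $H$ is infinite-dimensional, and that $r\ge2$. There are a maximal monotone $A$ with $0\in A0$ and symmetric $r$-wise independent errors with $\|e_n\|=\sigma_n$ such that (5.2), with $c_n=1$, $\mu_n=0$, and $x_0=0$, is almost surely unbounded.*

*Proof.* Algorithm (5.2) is a Mann type iteration with steps $\alpha_n=\lambda_n/2$, nonexpansive mappings $T_n=2J_{c_n}-I$, and errors $2e_n$.

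(i) Put $T=2J_{c_*}-I$. Then $\operatorname{Fix}(T)=\operatorname{Fix}(T_n)=A^{-1}(0)$. Also, $\|x-J_cx\|\le2\|x-J_{c'}x\|$ whenever $0<c\le c'$ [21, Lemma 3.3]. Hence Lemma 3.1 and Proposition 3.2 apply.

(ii) Apply Theorem 4.4(i) to $\{\lambda_n/2\}$ and $\{2\sigma_n\}$, and halve the errors that it provides. For the resulting $T$, the mapping $(I+T)/2$ is firmly nonexpansive on $H$. It is therefore the resolvent $J_1$ of a maximal monotone operator $A$ [18], and $0\in A0$ because $T0=0$. □

In particular, in infinite dimension and for nonincreasing $\sigma_n$, the proximal point algorithm $x_n=J_1x_{n-1}+e_n$ tolerates all errors satisfying (1.3), for every maximal monotone operator with a zero, exactly when $\sum\sigma_n^{4/3}<\infty$.

## References

[1] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[2] S. Reich, "Weak convergence theorems for nonexpansive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 67, pp. 274–276, 1979.

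[3] P. L. Combettes, "On the numerical robustness of the parallel projection method in signal synthesis," *IEEE Signal Processing Letters*, vol. 8, pp. 45–47, 2001.

[4] T.-H. Kim and H.-K. Xu, "Robustness of Mann's algorithm for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 327, pp. 1105–1115, 2007.

[5] L. C. Ceng, Y. C. Liou, and J. C. Yao, "Robustness of Mann type algorithm with perturbed mapping for nonexpansive mappings in Banach spaces," *Fixed Point Theory and Applications*, vol. 2010, Article ID 734181, 2010.

[6] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," *Mathematical Programming*, vol. 175, pp. 241–262, 2019.

[7] D. Cortild, C. Cartis, and J. Peypouquet, "Stochastic Krasnoselskii–Mann iterations: convergence without uniformly bounded variance," arXiv:2604.22581, 2026.

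[8] P. L. Combettes and J. I. Madariaga, "A geometric framework for stochastic iterations," arXiv:2504.02761, 2025.

[9] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds," *SIAM Journal on Control and Optimization*, vol. 62, pp. 191–219, 2024.

[10] E. Blaser and S. Zhang, "Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise," arXiv:2409.19546, 2024.

[11] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan, "Gradient descent with linearly correlated noise: theory and applications to differential privacy," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[12] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, Providence, RI, USA, 1989.

[13] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, vol. 67, pp. 251–282, 1936.

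[14] G. Savaré, "Weak solutions and maximal regularity for abstract evolution inequalities," *Advances in Mathematical Sciences and Applications*, vol. 6, pp. 377–418, 1996.

[15] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[16] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[17] A. Joffe, "On a set of almost deterministic $k$-independent random variables," *The Annals of Probability*, vol. 2, pp. 161–162, 1974.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2nd edition, 2017.

[19] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[20] B. Lemaire, "Stability of the iteration method for non expansive mappings," *Serdica Mathematical Journal*, vol. 22, pp. 331–340, 1996.

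[21] G. Marino and H.-K. Xu, "Convergence of generalized proximal point algorithms," *Communications on Pure and Applied Analysis*, vol. 3, pp. 791–808, 2004.
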